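# THE PRICE OF A CENSORED RECORD: A SQUARE-ROOT LAW FOR DIFFUSION E-STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fitting a diffusion to right-censored data by EM requires a draw from the model restricted to a half-line. FATUM approximates that draw with a few truncated-Gaussian sweeps. We determine, up to logarithmic factors, how many denoiser calls the best possible E-step needs in the worst case. The model is a law on $[-R,R]$ smoothed by unit Gaussian noise, its scores are exact, and the record's censored negative log-likelihood is at most $L\le R^2$. For large $L$, every adaptive randomised E-step needs $\Omega(\sqrt{L/\log L})$ calls to reach total variation below $0.9$. This holds even if it may query any point at any noise level above the floor, and each call also returns the density and the denoiser Jacobian. Conversely, $O(\sqrt L\log R\log L)$ score calls give any fixed accuracy when $L\ge\log R$. The same bounds govern evaluating the censored likelihood. Finally, we compare two-channel models on records with negative log-likelihood $O(\log R)$. With independent channels, polylogarithmically many calls suffice. With coupled channels, $\Omega(R^{1/3}/\sqrt{\log R})$ calls can be necessary.

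## 1 INTRODUCTION

A right-censored record says that a latent log-time $z$ exceeds an observed one, which we place at the origin. Under a model density $p$, the record's loss and the target of its E-step are

$$\mathcal N=-\log\int_0^\infty p(z)\,dz,\qquad q^\star(z)=e^{\mathcal N}p(z)\mathbf 1\{z\ge0\}.\tag{1}$$

A diffusion gives direct access to neither. FATUM (Anonymous, 2027) approximates $q^\star$ by a chain that calls the denoiser once per sweep. Its Theorem 2 bounds the resulting error by a per-sweep slack plus an ergodic term that has no rate. This leaves open whether a better proposal, a noise schedule or a Metropolis correction could make a fixed number of sweeps enough.

We show that none can in the worst case, and that the cost is governed by $\sqrt{\mathcal N}$. A denoiser call views the law through a Gaussian window. The mass below the boundary outweighs the mass above it by about $e^{\mathcal N}$, so a window centred at distance $D$ above the boundary avoids that mass only if its width is about $D/\sqrt{\mathcal N}$ or less. Covering the range from $D$ to $2D$ then takes about $\sqrt{\mathcal N}$ windows.

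That count is not yet a lower bound. Exact answers can be subtracted from one another, so many wide windows might cancel the heavy side between them. Most of our proof is spent limiting such cancellation.

**Contributions.** All results are worst-case statements about exact scores of a bounded law smoothed by Gaussian noise (§3.1).

***A lower bound for every E-step.*** With too few calls, of order $\sqrt{L/\log L}$, no method can impute all records with $\mathcal N\le L$ or evaluate their loss (Theorem 1).

***An E-step that attains it up to logarithms.*** Its cost grows like $\sqrt L$, where rejection from the unconditional sampler can need $e^{L}$ trajectories (Theorem 2).

***A computational reason to factorise.*** Coupling the event and censoring channels raises the cost from polylogarithmic in $R$ to at least a power of $R$ (Theorem 3).

## 2 BACKGROUND

In log-time, FATUM's forward process is Brownian motion with a known drift, and its network is trained above a noise floor $s_{\min}$. We take the model's law to be its marginal at that floor. After removing the drift and measuring log-time in units of the floor's standard deviation, the marginals are $p_s=\pi*N(0,s)$ for $s\ge1$, and $p=p_1$. Tweedie's formula (Efron, 2011) makes the denoiser equivalent to the score $\partial_y\log p_s(y)$.

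### 2.1 RELATED WORK

*Score-query lower bounds* are the closest work. Xun & Price (2026) prove that unconditional sampling in dimension $d$ needs $\widetilde\Omega(\sqrt d)$ queries, using the permitted score error to hide the instance. Two later preprints study the trade-off with score accuracy (arXiv:2612.27482; arXiv:2612.31494). Our bounds have neither growing dimension nor score error to draw on. Chewi et al. (2022) treat one dimension, for log-concave laws and a local oracle.

*Posterior sampling with a diffusion prior* is hard in high dimension under cryptographic or complexity assumptions (Gupta et al., 2024; Moitra et al., 2026). The latter also give efficient algorithms for linear and low-rank positive-definite quadratic tilts. Our lower bounds use no such assumptions.

*Our tools* have several ancestors. Lemma 1 is in the spirit of Turán's lemma (Nazarov, 1993), the Remez inequality for Gaussians of equal width (Erdélyi, 2009) and robust identifiability of separated mixtures (Moitra & Valiant, 2010). It uses Wronskians, following Pólya (1922) and Voorhoeve & van der Poorten (1975). Hiding a spike in Gaussian noise is standard in adaptive sparse recovery (Price & Woodruff, 2013). Lemma 3 borrows from Štefankovič et al. (2009) the idea that convexity of a log-partition function permits an adaptive grid of square-root size.

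## 3 METHOD

### 3.1 THE CALL MODEL

Let $\mathcal P(R,L)$ be the set of probability laws $\pi$ on $[-R,R]$ whose $p_1$ has $\mathcal N\le L$. Since $\mathcal N\le R^2/2+O(\log R)$ for all laws on $[-R,R]$, the range $L\le R^2$ omits nothing when $R$ is large.

An algorithm knows $R$ and $L$. It may randomise and compute without limit, and it learns about $\pi$ only through adaptively chosen calls $(y,s)\in\mathbb R\times[1,\infty)$. A **score call** returns $\partial_y\log p_s(y)$. A **full call** returns $p_s(y)$ and its first two derivatives in $y$. All answers are exact real numbers. Our lower bounds allow full calls, and our algorithm uses only score calls.

### 3.2 HOW MUCH QUERIES CAN CANCEL

A full call integrates $x^ie^{Q(x)}$, $i\le2$, against $\pi$, where

$$Q(x)=\beta x-\kappa x^2/2,\qquad \beta=y/s,\quad\kappa=1/s.$$

We therefore study real sums $g=\sum_{j\le n}a_je^{Q_j}$ with distinct $Q_j$, $\beta_j\in\mathbb R$ and $\kappa_j\in[0,1]$. When $\kappa_j>0$, the *centre* of term $j$ is $y_j=\beta_j/\kappa_j$. Nearly equal terms can cancel arbitrarily well, so we group them.

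**Definition 1** (Clusters and envelopes). Fix $H\ge n^8$ and put $\|Q\|=|\beta|+H^4|\kappa|$. Join $i$ and $j$ when $\|Q_i-Q_j\|\le H^{-2}$. The connected components are the *clusters*. In each cluster $c$ choose a member $Q_c$, with parameters $\beta_c,\kappa_c,y_c$. Write the cluster's part of $g$ as $g_c=e^{Q_c}h_c$. Its *envelope* is

$$u_c(x)=Q_c(x)+\log\max_{z\in\mathbb C,\,|z|\le2H}|h_c(z)|.$$

Clusters with $g_c=0$ are ignored. Each envelope is a concave quadratic, and

$$|g_c(x+iv)|\le e^{u_c(x)+\kappa_cv^2/2}\qquad(|x+iv|\le2H).\tag{2}$$

Let $\Gamma=H^{-3}\mathbb Z$.

**Lemma 1** (Limited cancellation). *There are absolute constants $A\ge1$ and $H_0$ such that the following holds for $H\ge\max(H_0,n^8)$. For any family $\mathcal F$ of clusters with $k$ terms in total, and any real $|x|\le H/4$,*

$$\max_{c\in\mathcal F}e^{u_c(x)}\le H^{Ak^2}\max_{t\in\Gamma,\ |t-x|\le1}\Big|\sum_{c\in\mathcal F}g_c(t)\Big|.$$

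Proof in Appendix B.1.

**Takeaway.** Among $k$ queries, cancellation gains at most $O(k^2\log H)$ nats. The heavy side of the boundary is ahead by order $L$ nats.

### 3.3 HIDING AN ATOM FROM EXACT ANSWERS

Take a finite set $\mathcal X$, weights $b_x>0$, and masses $m_x=b_x(1+\xi_x/H)$ with independent standard normal $\xi_x$. An algorithm adaptively asks for a bounded number of sums $\sum_xf(x)m_x$. Let $V$ be the span of the functions $f$ it asks about. Write $\mathbb P_0$ for the law of its run, and $\mathbb P_\theta$ for the law when an extra mass $w$ is placed at $\theta\in\mathcal X$.

Call $\theta$ *hidden* if every $f\in V$ with $\max_xb_x|f(x)|\le1$ satisfies $w|f(\theta)|\le1/(50H)$.

**Lemma 2** (Hidden atoms are not found). *For every event $E$ determined by the run,*

$$\mathbb P_\theta(E)\le\mathbb P_0(E)+\mathbb P_0(\theta\text{ is not hidden})+0.01.$$

Proof in Appendix B.2.

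### 3.4 READING ONE WINDOW

**Lemma 3** (Density ratios from scores). *Let $B,w\ge1$ and $0<\delta<1/2$, and suppose $w\,p_{w^2}(y_0)\ge e^{-B^2}$. Then $O(B\log(B/\delta))$ score calls determine $\log(p_{w^2}(y)/p_{w^2}(y_0))$ to within $\delta$, simultaneously for all $|y-y_0|\le10Bw$.*

Proof in Appendix B.4.

## 4 RESULTS

### 4.1 NO E-STEP IS SHORT ON EVERY RECORD

**Theorem 1** (Lower bound). *There are absolute constants $c,L_0>0$ such that the following holds for $L_0\le L\le R^2$. For every algorithm making at most $c\sqrt{L/\log L}$ full calls:*

*(i) for some $\pi\in\mathcal P(R,L)$, its output law is at total variation distance at least $0.9$ from $q^\star$;*

*(ii) for some $\pi\in\mathcal P(R,L)$, its output is within $1$ of $\mathcal N$ with probability less than $2/3$.*

Proof in Appendix B.3.

On one channel, a sweep of FATUM or of its variance-corrected version costs one full call. The theorem therefore bounds the number of sweeps from below, for every choice of imputation noise and every initial law chosen independently of $\pi$.

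### 4.2 THE SQUARE ROOT IS ATTAINED

**Theorem 2** (Upper bound). *Let $R\ge2$, $L\ge1$, $0<\varepsilon<1/2$ and $\Lambda=L+\log(R/\varepsilon)$. There is an algorithm making*

$$O\big(\sqrt\Lambda\,\log R\,\log(\Lambda/\varepsilon)\big)$$

*score calls that, for every $\pi\in\mathcal P(R,L)$, computes $\mathcal N$ to within $\varepsilon$ and returns a draw within $\varepsilon$ of $q^\star$ in total variation.*

Proof in Appendix B.5.

**Takeaway.** For $L=R^\gamma$ with fixed $0<\gamma\le2$, imputation and likelihood evaluation at fixed accuracy both cost $L^{1/2+o(1)}$ calls.

### 4.3 COUPLING THE CHANNELS

FATUM treats factorisation of its network across channels as a tunable switch. To compare the two settings, let $\pi$ be a law on $[-R,R]^2$ and let $p_s=\pi*N(0,sI_2)$. A full call now returns the density, its gradient and its Hessian. An event record fixes $z_1=0$ and requires $z_2\ge0$, so

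$$\mathcal N=-\log\int_0^\infty p_1(0,z_2)\,dz_2,\qquad q^\star(z_2)=e^{\mathcal N}p_1(0,z_2)\mathbf 1\{z_2\ge0\}.$$

**Theorem 3** (Factorised against coupled). *Let $R$ be sufficiently large, and consider laws on $[-R,R]^2$ with $\mathcal N\le100\log R$.*

*(i) For product laws, $O((\log R)^{3/2}\log\log R)$ score calls achieve total variation $0.01$.*

*(ii) There is an absolute $c>0$ such that every algorithm making at most $cR^{1/3}/\sqrt{\log R}$ full calls has total variation error at least $0.9$ on some law in the class.*

Proof in Appendix B.6.

## 5 DISCUSSION AND CONCLUSION

Each truncated-normal draw in a diffusion E-step is available in closed form, yet the cost of reaching the truncated law must grow with the record's loss. That cost comes from representing a law by its scores. A monotone one-dimensional flow maps half-lines to half-lines, and imputes with one inverse and one forward evaluation.

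The bounds are asymptotic, and they do not show that FATUM's reported runs are inaccurate. Under a correct model with independent censoring, a record is censored with $\mathcal N>t$ with probability at most $e^{-t}$. Theorem 1 thus concerns records that the current fit explains badly.

Two gaps remain. Theorems 1 and 2 differ by logarithmic factors, and we do not claim that the exponent $1/3$ in Theorem 3 is sharp.

## APPENDIX A CONVENTIONS AND CLASSICAL FACTS

Unnamed constants are absolute and may change between lines. The parameter $H$ is always sufficiently large. We use two classical facts.

- **(F1)** *(Markov and Bernstein.)* Let $T$ be a polynomial of degree at most $d$ with $|T|\le1$ on $[x-r,x+r]$. Then $|T'|\le d^2/r$ on that interval and $|T'|\le2d/r$ on its middle half. Also $|T(z)|\le(1+2|z-x|/r)^d$ for complex $z$.
- **(F2)** *(Wronskians; see Pólya, 1922.)* For a list $S$ of analytic functions, $W(W(S,f),W(S,g))=W(S)\,W(S,f,g)$. Suppose the $W_i=W(e_1,\dots,e_i)$ have no zeros on a disc, and put $\omega_i=W_i/W_{i-1}$ with $W_0=1$. Then the span of $e_1,\dots,e_k$ is the kernel of $(\partial-\omega_k'/\omega_k)\cdots(\partial-\omega_1'/\omega_1)$ on that disc.

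## APPENDIX B PROOFS

### B.1 LEMMA 1: LIMITED CANCELLATION

*Proof.* Write $g=\sum_{c\in\mathcal F}g_c$ and $J_x(g)=\max_{m<k}|g^{(m)}(x)|$. Recall that $k\le H^{1/8}$. We separate the clusters on a distant complex circle and then return to the real line by the maximum principle. Steps 1–4 assume $|\beta_j|\le2H$, and Step 5 removes this assumption.

*Step 1 (a circle on which clusters separate).* For a set $S$ of terms, write $W(e^{Q_j}:j\in S)=P_S\prod_{j\in S}e^{Q_j}$. Then $P_S$ is a polynomial of degree at most $k^2/2$. It is nonzero because the $e^{Q_j}$ are linearly independent. Let $P$ be the polynomial of all $k$ terms. By (F2),

$$\frac{P_{S\cup\{i,j\}}P_S}{P_{S\cup\{i\}}P_{S\cup\{j\}}}=\pm\Big(Q_j'-Q_i'+\frac{P_{S\cup\{j\}}'}{P_{S\cup\{j\}}}-\frac{P_{S\cup\{i\}}'}{P_{S\cup\{i\}}}\Big).\tag{3}$$

Order the terms cluster by cluster. Fix $c$ and let $U$ be the union of the later clusters. Multiply (3) over $i\in c$ and $j\in U$, taking for $S$ the members of $c$ before $i$ together with the members of $U$ before $j$. The left sides telescope to $\pm P_{c\cup U}/(P_cP_U)$. Multiplying over $c$ expresses $P/\prod_cP_c$ as a product of at most $k^2/2$ right sides of (3), each with $i,j$ in different clusters.

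Collect the zeros of the $Q_j'-Q_i'$ and the $P_S$ on those right sides, and of $P_S$ for every initial segment $S$ of a cluster. There are at most $k^4$ of them. Hence some circle $\mathcal C$ about the origin, of radius in $[H^4,2H^4]$, stays at distance at least $H^4/(4k^4)$ from all of them. Within distance $4H$ of $\mathcal C$, each listed $P_S$ satisfies

$$|P_S'/P_S|\le4k^6H^{-4}\le H^{-3}.\tag{4}$$

On $\mathcal C$ we also have $|Q_j'-Q_i'|\ge\|Q_j-Q_i\|/(20k^4)\ge H^{-5/2}/20$. If $|\beta_j-\beta_i|\ge4H^4|\kappa_j-\kappa_i|$, this follows from the triangle inequality. Otherwise it follows from the distance to the zero of $Q_j'-Q_i'$. Each factor (3) thus has modulus at least $H^{-3}$, and

$$\Big|P\big/\prod_cP_c\Big|\ge H^{-2k^2}\quad\text{on }\mathcal C.\tag{5}$$

*Step 2 (a bounded basis).* Fix $x\in\mathcal C$ and a cluster $c$. Apply (F2) to the functions $e^{Q_j-Q_c}$, $j\in c$, on the disc $|z-x|\le4H$, and rescale so that $\omega_i(x)=1$. On this disc $|Q_j'-Q_c'|\le3kH^{-2}$. Together with (4), this gives $|\omega_i'/\omega_i|\le H^{-3/2}$, so $1/2\le|\omega_i|\le2$. The iterated integrals

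$$f_{c,i}(z)=\omega_1(z)\int_x^z\frac{\omega_2}{\omega_1}(t_1)\int_x^{t_1}\cdots\int_x^{t_{i-1}}\frac{\omega_{i+1}}{\omega_i}(t_i)\,dt_i\cdots dt_1,\qquad0\le i<|c|,$$

with $f_{c,0}=\omega_1$, lie in the kernel described in (F2). Their Taylor series at $x$ begin with $(z-x)^i/i!$. They therefore form a basis with Wronskian $1$ at $x$, and they are bounded by $H^{Ck}$ on the disc.

The functions $e^{Q_c-Q_c(x)}f_{c,i}$, over all $c$ and $i$, form a basis for the span of all $k$ terms. The change of basis is block diagonal, so their Wronskian at $x$ is $\pm P(x)/\prod_cP_c(x)$. Their derivatives of order below $k$ at $x$ are at most $H^{Ck}$, by Cauchy's estimate on a disc of radius $H^{-5}$. By (5) and Cramer's rule, the coefficients of $g$ in this basis are at most $H^{Ck^2}J_x(g)$. Hence, for arbitrary complex $a_j$,

$$|e^{Q_c(x)}h_c(x+v)|\le H^{Ck^2}J_x(g)\qquad(x\in\mathcal C,\ v\in\mathbb C,\ |v|\le4H).\tag{6}$$

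*Step 3 (return to the real line).* The numbers $a_je^{Q_j(x)}$ solve a linear system with right side $(g^{(m)}(x))_{m<k}$, polynomial entries and determinant $P(x)$. Moreover,

$$e^{Q_c(x)}h_c(x+v)=\sum_{j\in c}a_je^{Q_j(x)}\,e^{(Q_j-Q_c)(x+v)-(Q_j-Q_c)(x)}.$$

Cramer's rule therefore gives

$$P(x)\,e^{Q_c(x)}h_c(x+v)=\sum_{m<k}N_m(x,v)\,g^{(m)}(x),$$

where $N_m$ is entire in $x$ and independent of the $a_j$. At a point of $\mathcal C$ the $k$ derivatives can be prescribed freely, so (6) gives $|N_m|\le H^{Ck^2}\max_{\mathcal C}|P|$ there. By the maximum principle, the same bound holds inside $\mathcal C$.

Now let $x\in[-H,H]$. By (F1), some real $x_*$ within $H^{-2}$ of $x$ has $|P(x_*)|\ge H^{-Ck^2}\max_{\mathcal C}|P|$. The disc $|z|\le2H$ lies within $4H$ of $x_*$, so

$$E:=\max_ce^{u_c(x_*)}\le H^{Ck^2}J_{x_*}(g).$$

*Step 4 (from derivatives to grid values).* By (2), $|g|\le CkE$ on the disc of radius $1/H$ about $x_*$. Let $T$ be the Taylor polynomial of $g$ at $x_*$ of degree $d$, where $k\le d\le\sqrt{H/2}$. On $I=[x_*-H^{-2},x_*+H^{-2}]$ we have $|g-T|\le CkEH^{-d}$. Markov's inequality gives $J_{x_*}(g)\le H^{3k}\max_I|T|$ and $\max_I|T|\le2\max_{I\cap\Gamma}|T|$. Thus

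$$E\le H^{Ck^2}\big(\max_{I\cap\Gamma}|g|+EH^{-d}\big),$$

with $C$ independent of $d$. Take $d=\lceil(C+1)k^2\rceil$ and absorb the last term. Since $|u_c(x)-u_c(x_*)|\le1$,

$$\max_ce^{u_c(x)}\le H^{Ck^2}\max_{t\in\Gamma,\ |t-x|\le2H^{-2}}|g(t)|.\tag{7}$$

*Step 5 (arbitrary $\beta_j$).* If $|\beta_c-\beta_{c'}|>H$, then $u_c-u_{c'}$ has slope of modulus at least $H/2$ on $[-H/2,H/2]$. There, $|u_c-u_{c'}|\le\sqrt H$ only on an interval of length at most $4H^{-1/2}$. Enlarge each such interval by $2H^{-2}$ on both sides. Their total length is $o(1)$. So on each side of $x$ there is a point $x'$ outside all of them with $1/4\le|x'-x|\le3/4$.

Let $c$ have the largest envelope at $x'$. Within $2H^{-2}$ of $x'$, the clusters with $|\beta_{c'}-\beta_c|>H$ satisfy $u_{c'}\le u_c-\sqrt H$, and all the others satisfy $u_{c'}\le u_c+1$. Apply (7) at $x'$ to these others, after subtracting the linear term of $Q_c$ from every exponent. This gives a grid point $t$ within $2H^{-2}$ of $x'$ with

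$$e^{u_c(t)}\le H^{Ck^2}\big(|g(t)|+ke^{u_c(t)-\sqrt H}\big).$$

Since $k^2\log H=o(\sqrt H)$, the last term can be absorbed. Hence $e^{u_{c'}(t)}\le H^{Ck^2}|g(t)|$ for every $c'\in\mathcal F$. We have found such a $t$ on each side of $x$, within distance $1$. Since $\kappa_{c'}\le1$, the value $u_{c'}(x)$ exceeds the larger of its values at these two points by at most $1/2$. □

### B.2 LEMMA 2: HIDDEN ATOMS

*Proof.* Condition on the algorithm's own randomness. Asking about $f$ reveals $\langle v_f,\xi\rangle$, where $v_f=(b_xf(x)/H)_x$. The extra mass shifts $\xi$ by a vector $\zeta$ with $\langle v_f,\zeta\rangle=wf(\theta)$.

Orthonormalise the successive $v_f$ into $v_1,v_2,\dots$, skipping redundant questions. Given the past, the answer in direction $v_i$ has law $N(0,1)$ under $\mathbb P_0$ and $N(\langle v_i,\zeta\rangle,1)$ under $\mathbb P_\theta$.

Stop the run just before any question that would make $\sum_i\langle v_i,\zeta\rangle^2$ exceed $50^{-2}$. The two stopped runs have relative entropy at most $50^{-2}/2$. By Pinsker's inequality their total variation distance is at most $0.01$. The event "$E$ occurs or the run is stopped" is determined by the stopped run, so

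$$\mathbb P_\theta(E)\le\mathbb P_0(E)+\mathbb P_0(\text{stopped})+0.01.$$

Finally, $\|v_f\|_2\ge\max_xb_x|f(x)|/H$. If $\theta$ is hidden, the projection of $\zeta$ on $\{v_f:f\in V\}$ therefore has length at most $1/50$, and the run is not stopped. □

### B.3 THEOREM 1: THE LOWER BOUND

Set $D=\sqrt L/4$, $H=L^4$ and $\Delta=C_0\sqrt{\log H}$, where $C_0$ is a large constant depending only on $A$. Put

$$\mathcal X_-=\Gamma\cap[-3D,-2D],\qquad\mathcal X_+=\Gamma\cap[D,4D].$$

**Lemma 4.** *Let $g$ have $n\le D/\Delta$ terms, with $|g|\le e^{-D^2}$ on $\mathcal X_-$ and $|g|\le1$ on $\mathcal X_+$. Let $\theta\in[2D,3D]$. Suppose that, for every $r>0$, at most $r/\Delta$ terms have their centre within $r$ of $\theta$. Then $|g(\theta)|\le H^{-7}$ for large $L$.*

*Proof.* Let $\eta=10^{-4}$ and $I=[\theta-D/2,\theta+D/2]$.

*Step 1 (wide clusters are negligible).* For large $C_0$ we have $An^2\log H\le\eta D^2$. Lemma 1 then gives, for every cluster,

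$$u_c\le\eta D^2\ \text{ on }[D+1,4D-1],\qquad u_c(-2D-1)\le-(1-\eta)D^2.\tag{8}$$

Call $c$ *live* if $u_c(x_0)\ge-\eta D^2$ for some $x_0\in I$. On $I$ the other clusters sum to at most $ne^{-\eta D^2}\le H^{-8}$ in modulus. The live ones therefore sum to at most $2$ on $I\cap\Gamma$.

Let $c$ be live. Comparing $x_0$ with $x_0\pm D/4$ in (8) gives $|u_c'(x_0)|\le(8\eta+\kappa_c/8)D$. Between $x_0$ and $-2D-1$, a distance of at most $6D$, the envelope falls by at least $(1-2\eta)D^2$. Hence

$$6(8\eta+\kappa_c/8)+18\kappa_c\ge1-2\eta,$$

which forces $\kappa_c\ge1/20$.

*Step 2 (narrow clusters do not reach $\theta$).* If no cluster is live, we are done. Otherwise let

$$\Psi=\max_{c\text{ live},\ x\in I}\Big(u_c(x)-\frac{(x-\theta)^2}{100}\Big),$$

attained at $(c_*,x_*)$. Write $\rho=|x_*-\theta|$ and $u_*=u_{c_*}(x_*)$. Suppose for contradiction that $\Psi>-\Delta^2/800$.

By (8), $\rho\le D/5$, so $x_*$ is interior to $I$. Stationarity gives $|y_{c_*}-x_*|=\rho/(50\kappa_{c_*})\le\rho$. No centre is closer than $\Delta$ to $\theta$, so $\rho\ge\Delta/2$.

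Consider a live cluster with $|y_c-\theta|>4\rho$, and a point $t$ with $|t-x_*|\le1$. Move $t$ a distance $\rho$ towards $y_c$, reaching $t'$. Since $|y_c-t|\ge2.5\rho$, the envelope rises by at least $2\kappa_c\rho^2\ge\rho^2/10$. Also $|t'-\theta|\le2.2\rho$, so $t'\in I$ and $u_c(t')\le\Psi+\rho^2/20=u_*+\rho^2/25$. It follows that

$$u_c(t)\le u_*-\rho^2/20.$$

The remaining live clusters include $c_*$. Their members have centres within $1$ of the representative's centre, by Definition 1 and $\kappa_c\ge1/20$. They therefore contain $k\le5\rho/\Delta$ terms, and $Ak^2\log H\le\rho^2/400$ for large $C_0$. Apply Lemma 1 to these clusters alone:

$$e^{u_*}\le e^{\rho^2/400}\big(2+ne^{u_*-\rho^2/20}\big).$$

Since $\rho^2\ge C_0^2(\log H)/4$, the second term contributes at most $e^{u_*}/2$. So $u_*\le\rho^2/400+\log4\le\rho^2/200$. Then $\Psi\le-\rho^2/200\le-\Delta^2/800$, a contradiction.

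Every live cluster thus has $u_c(\theta)\le\Psi\le-\Delta^2/800\le-9\log H$. Hence $|g(\theta)|\le nH^{-9}+H^{-8}\le H^{-7}$. □

*Proof of Theorem 1.* Suppose the algorithm makes at most $M\le D/(4000\Delta)$ calls. This threshold is a constant multiple of $\sqrt{L/\log L}$.

*Step 1 (the instances).* Use the construction of §3.3 on $\mathcal X=\mathcal X_-\cup\mathcal X_+$, with $b_x=e^{D^2}$ on $\mathcal X_-$, $b_x=1$ on $\mathcal X_+$, and $w=H^5$. Draw $\theta$ uniformly from $\Gamma\cap[2D,3D]$. Let $\pi$ be the normalised masses.

Since $|\mathcal X|\le H^4$, with probability $1-o(1)$ all $|\xi_x|\le H/2$. On this event $\pi$ is a probability law on $[-R,R]$. With or without the extra mass, $\mathcal N\le D^2+6\log H\le L$.

Before normalisation, $\mathcal X_-$ contributes at most $2H^4e^{D^2-2D^2}=o(1)$ to the half-line $z\ge0$, and $\mathcal X_+$ contributes at most $2H^4$. When the extra mass is present, $q^\star$ is therefore within $o(1)$ of $N(\theta,1)$.

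*Step 2 (most locations are hidden).* Give the algorithm the total mass and, for each call, the sums against $e^Q$, $xe^Q$ and $x^2e^Q$. These determine a full call. Outside the event of Step 1, let the run continue by any fixed rule, with at most $M$ calls.

Call $\theta$ *crowded* if, for some $r$, more than $r/(6\Delta)$ of the queried points $y$ lie within $r$ of it. Enlarging $r$ if necessary, each crowded grid point is the centre of an interval of radius $r\ge6\Delta$ containing at least $r/(6\Delta)$ queried points. By Vitali's covering lemma, the triples of a disjoint subfamily cover all crowded grid points. Their total length is at most $36\Delta M$. So at most a fraction $0.01$ of the candidates $\theta$ are crowded.

By finite differences in $\beta$, each $f\in V$ is a limit on $\mathcal X$ of sums with at most $3M+1$ terms. One term is constant, and each call contributes three terms whose centres converge to its queried point. If $\theta$ is not crowded, these sums eventually satisfy the centre condition of Lemma 4. Passing to the limit, $\max_xb_x|f(x)|\le1$ implies $w|f(\theta)|\le H^{-2}$. So $\theta$ is hidden.

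*Step 3 (conclusion).* Under $\mathbb P_0$ the output is independent of $\theta$, and lies within $\sqrt D$ of it with probability $o(1)$. Averaging Lemma 2 over $\theta$ bounds this probability by $0.02+o(1)$ when the extra mass is present. For some valid instance it is therefore at most $0.03$, while $q^\star$ gives the same interval mass $1-o(1)$. This proves (i).

For (ii), put $S=e^{D^2}|\mathcal X_-|$. On the event of Step 1, $\mathcal N\ge\log(S/H^4)-C$ without the extra mass and $\mathcal N\le\log(S/H^5)+C$ with it. Thresholding an estimator that succeeds with probability $2/3$ would give an event whose probabilities in the two cases differ by at least $1/3-o(1)$. Lemma 2 bounds that difference by $0.02$. □

### B.4 LEMMA 3: ONE WINDOW

*Proof.* Translate and rescale so that $y_0=0$ and $w=1$. Then

$$\psi(y)=\log\frac{p_1(y)}{p_1(0)}+\frac{y^2}2=\log\mathbb E_\nu e^{y\Theta},\qquad\nu(d\theta)\propto e^{-\theta^2/2}\pi(d\theta),$$

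and a score call gives $\psi'(y)$. The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(y)\le B^2+y^2/2$. Hence $|\psi|\le CB^2$ on $[-40B,40B]$ and $|\psi'|\le CB$ on $[-30B,30B]$.

Start from $[-10B,10B]$. Bisect an interval of length $h$ whenever $\psi'$ increases by more than $1/h$ across its concentric triple. Each test costs two calls. The triples of a given length overlap at most threefold, so at most $\min(20B/h,\,CBh)$ intervals of length $h$ are bisected. Summing over the dyadic lengths gives $O(B)$ intervals in all.

Let $y$ lie in a final interval of length $h$. Under $\nu$ tilted by $e^{y\Theta}$, put $U=\Theta-\psi'(y)$. For real $|t|\le h$,

$$\log\mathbb Ee^{tU}=\psi(y+t)-\psi(y)-t\psi'(y)\le1,$$

so $\mathbb Ee^{h|U|}\le2e$. For complex $|t|\le h/12$, this gives $|\mathbb Ee^{tU}-1|\le2e|t|/h<1/2$. Thus $\psi'(y+t)-\psi'(y)$ is holomorphic and bounded by $C/h$ on $|t|\le h/24$.

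Cut the final interval into $100$ equal pieces. On each, Chebyshev interpolation of $\psi'$ converges geometrically, so $O(\log(B/\delta))$ nodes give error at most $\delta/(CBh)$. Integrating across the $O(B)$ final intervals recovers $\psi$ to within $\delta$. □

### B.5 THEOREM 2: THE UPPER BOUND

*Proof.* Let $K=\lceil\log_2R\rceil$, $w_j=2^j$ and $f_j=p_{w_j^2}$. Take $\Theta\sim\pi$, $Z_0=\Theta+N(0,1)$ and $Z_{j+1}=Z_j+N(0,3w_j^2)$ with independent noises, so that $Z_j\sim f_j$.

Set $B=C_1\sqrt\Lambda$ and $\delta=\varepsilon/(C_1K)$ for a large constant $C_1$. We discard finitely many kinds of event, each of probability at most $CKRe^{-cB^2}$, and call them *negligible*. For large $C_1$ their total probability is at most $\varepsilon e^{-L}/100$. Jensen's inequality gives

$$w_jf_j(y)\ge\big(w_{j+1}f_{j+1}(y)\big)^4.\tag{9}$$

*Step 1 (split the half-line by scale).* Put $x_0=0$ and $x_j=Bw_j/10$ for $1\le j\le K$. Let $\mathcal E=\bigcup_j\{Z_j\ge x_j\}$. This event contains $\{Z_0\ge0\}$, and Gaussian tails make the difference negligible. On $\mathcal E$ let $J$ be the largest $j$ with $Z_j\ge x_j$. Then

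$$\mathbb P(J=j,\ Z_j\in dy)=f_j(y)\,\mathbf 1\{y\ge x_j\}\,\chi_j(y)\,dy,\tag{10}$$

where $\chi_j(y)=\mathbb P(Z_i<x_i\text{ for all }j<i\le K\mid Z_j=y)$ does not depend on $\pi$.

The event $Z_J>Bw_J/2$ is negligible. For $J<K$ it requires an increment below $-0.3Bw_J$. For $J=K$ it requires $Z_K-\Theta>(B/2-1)w_K$.

*Step 2 (compute the measure (10)).* Put $v_j=w_jf_j(0)$. Since $R\le w_K$, $v_K$ is bounded below by a constant. Lemma 3 gives $f_K/f_K(0)$ on $|y|\le10Bw_K$. Normalising to total mass one recovers $f_K$ there within a factor $e^{O(\delta)}$.

Now descend. If the estimate of $v_{j+1}$ is at least $2e^{-B^2/4}$, then $v_{j+1}\ge e^{-B^2/4}$. By (9), Lemma 3 then applies to $f_j$ at the origin. Fix its unknown constant through

$$f_{j+1}(0)=\int f_j(z)\,\phi_{3w_j^2}(z)\,dz,$$

where $\phi_s$ is the $N(0,s)$ density. The region $|z|>10Bw_j$ contributes at most $e^{-16B^2}/w_j$, far below $\delta f_{j+1}(0)$. Each level therefore adds $O(\delta)$ to the logarithmic error.

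If the estimate is smaller, stop descending. In that case $v_{j+1}\le4e^{-B^2/4}$, so $\mathbb P(|\Theta|\le Bw_j)\le Ce^{-B^2/8}$. The event $\{J\le j,\ Z_J\le Bw_J/2\}$ requires either $|\Theta|\le Bw_j$ or $|Z_i-\Theta|\ge Bw_j/2$ for some $i\le j$. It is therefore negligible.

We now know (10) within a factor $e^{O(K\delta)}$, apart from negligible mass. Since $\mathbb P(Z_0\ge0)\ge e^{-L}$, its total mass gives $\mathcal N$ to within $\varepsilon$.

*Step 3 (draw).* Sample $(J,Z_J)$ from the normalised estimate of (10). The event $\{J=j\}$ depends only on $Z_j,\dots,Z_K$. Given $(J,Z_J)$, the earlier variables therefore follow the unconditioned reverse chain, whose transition density is proportional to $f_i(z)\phi_{3w_i^2}(Z_{i+1}-z)$. For $i=J-1,\dots,0$, approximate that density on $|z-Z_{i+1}|\le10Bw_i$ by Lemma 3 with $y_0=Z_{i+1}$, and draw $Z_i$. Output $Z_0$, or $0$ if some use of the lemma exceeds its call budget.

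Under the exact joint law, leaving one of these windows is negligible. By (9), the hypothesis of Lemma 3 can fail only if $w_{i+1}f_{i+1}(Z_{i+1})<e^{-B^2/4}$. Splitting at $|Z_{i+1}|=R+Bw_{i+1}$ bounds the probability of this by $2(R+B)e^{-B^2/4}+2e^{-B^2/2}$, which is also negligible.

Conditioning on $\mathcal E$ multiplies these probabilities by at most $e^L$. Coupling the algorithm with the exact conditioned chain, step by step, gives total variation error at most $O(K\delta)+\varepsilon/2\le\varepsilon$. Lemma 3 is used at most $2K+1$ times, which gives the stated count. □

### B.6 THEOREM 3: COUPLED CHANNELS

*Proof of (i).* For a product law, the second coordinate of the score is the score of the second marginal. The first smoothed marginal has density below $1$, so the second has censored loss at most $100\log R$. Apply Theorem 2.

*Proof of (ii).* Set $H=R^8$, $\ell=A\log H$ and $D=6\sqrt{\log H}$.

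*Step 1 (the instances).* Use §3.3 on $\mathcal X=(\Gamma\cap[-R,R])^2$, which has at most $H^7$ points. Let $b_x=1$ if $|x_1|<D$, and $b_x=H^{11}$ otherwise. Place $w=H^8$ at $(0,\theta)$, with $\theta$ uniform on $\Gamma\cap[R/4,3R/4]$.

With probability $1-o(1)$ all $|\xi_x|\le H/2$. The background then contributes at most $2H^7+2H^{18}e^{-D^2/2}=o(w)$ to the record's unnormalised likelihood. So $q^\star$ is within $o(1)$ of $N(\theta,1)$, and $\mathcal N\le10\log H+C\le100\log R$.

After $M$ calls, each $f\in V$ is a limit of sums

$$g(x_1,x_2)=\sum_{j\le n}a_je^{Q_j(x_1)+\widehat Q_j(x_2)},\qquad n=6M+1,$$

where $Q_j$ and $\widehat Q_j$ have the same $\kappa_j$. Put $r=R/(2000n)$. All but a fraction $0.01$ of the candidates $\theta$ are at distance at least $2r$ from every queried second coordinate. Fix such a $\theta$. The centres of the $\widehat Q_j$ are then eventually at distance at least $r$ from it. Assume $b_x|g(x)|\le1$ on $\mathcal X$. We show that $|g(0,\theta)|\le8H^{-11}$, so that $(0,\theta)$ is hidden.

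*Step 2 (narrow terms miss $\theta$).* Cluster the $\widehat Q_j$, merging equal ones. The clusters do not depend on $x_1$. For each grid value of $x_1$, Lemma 1 in the variable $x_2$ gives $u_c\le\ell n^2$ on $[-R+1,R-1]$. Moving from $\theta$ a distance $r$ towards the cluster's centre shows that $u_c(\theta)\le\ell n^2-\kappa_cr^2/2$. The clusters with $\kappa_c\ge\kappa_0:=30\ell n^2/r^2$ therefore contribute at most $H^{-11}$ in total at $(x_1,\theta)$.

Let $G(x_1)$ be the sum of the other terms at $x_2=\theta$. They have $\kappa_j\le2\kappa_0$. On $\Gamma\cap[-R,R]$ we have $|G|\le2$, and $|G|\le2H^{-11}$ at the grid points with $|x_1|\ge D$.

*Step 3 (wide terms cannot resolve the strip).* Apply Lemma 1 to $G$, and then (2). For complex $|z|\le r$,

$$|G(z)|\le2ne^{\ell n^2+\kappa_0r^2}\le e^{32\ell n^2}.$$

So a Taylor polynomial $T$ of degree $d=O(\ell n^2)$ is within $H^{-11}$ of $G$ on $I=[-r/2,r/2]$. For $M\le cR^{1/3}/\sqrt{\log R}$ with $c$ small, we have $16dD\le r$.

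At the grid points of $I$ outside $(-D,D)$ we have $|T|\le3H^{-11}$. Every point of $(-D,D)$ is within $2D$ of such a grid point in the middle half of $I$. Every other point of $I$ is within $H^{-3}$ of one. By (F1),

$$\max_I|T|\le3H^{-11}+\max\Big(\frac{8dD}r,\ \frac{2d^2}{rH^3}\Big)\max_I|T|\le3H^{-11}+\frac12\max_I|T|.$$

Hence $|T(0)|\le6H^{-11}$ and $|g(0,\theta)|\le8H^{-11}$.

At least $99\%$ of the candidates are therefore hidden. By Lemma 2, on some valid instance the output lies within $\sqrt R$ of $\theta$ with probability at most $0.03$, while $q^\star$ gives that interval mass $1-o(1)$. □
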